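# The Outcome Range of a Single Community in the Interval Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When patients are assigned to providers at minimum total distance and capacities are uncertain, each community wants to know how much its own travel distance can vary. We study this local case of the outcome range problem and classify its complexity. Let every capacity vary between $\lambda$ and $\beta$ times its nominal value. For every fixed $0<\lambda<\beta<\infty$, we show that it is strongly NP-hard to decide whether the travel distance of a given community varies at all, even in the Euclidean plane with a maximum travel radius. If instead $\lambda=0$ or $\beta=\infty$, we compute the exact range of any linear function of the community's assignment in strongly polynomial time. For $\lambda=0$, the possible assignments of the community form a convex polytope, obtained from one deterministic transportation problem. With two communities, the case $\lambda=0$ is already NP-hard.

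## 1. Introduction

An optimal plan distributes its cost unevenly, and decision makers often care about the share borne by one community. Mohammadi and Gentili [8] introduced the *outcome range problem*, which asks for the extreme values of an additional linear function over all optimal solutions of an interval linear program. They proved it NP-hard in general. In their case study, census tracts are matched to healthcare providers whose capacities vary by $\pm20\%$, and the outcome is the average distance traveled from one tract. They estimate its range by local search.

That application is very special. The program is a network problem, and the outcome involves one row of the plan. We ask *whether the range of a single tract is actually hard to compute, and how the answer depends on the uncertainty.*

Several lines of research are related to this question.

(i) For general outcome ranges, Garajová et al. [3] gave an exact approach, and Mohammadi et al. [9] developed inner and outer approximations. The polynomial cases in [8] require basis stability, or an outcome function for which all optimal bases remain optimal.

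(ii) For interval transportation problems, Garajová and Rada [2] showed how to test whether a complete plan is optimal in some scenario. Hoppmann-Baum [6] proved that the worst *total* cost is NP-hard to compute, and Rada et al. [10] proved strong NP-hardness for flows with interval arc capacities.

(iii) Granot and Veinott [5] studied how optimal flows respond to parameter changes. We use their classical technique of following paths and cycles in the difference of two optimal flows.

(iv) The closest hardness result is due to Disser and Skutella [1]. Building on Zadeh [12], they showed that deciding whether a parametric minimum cost flow ever uses a given arc is weakly NP-hard.

We prove strong NP-hardness for one tract in the geographic model of [8], however small the relative uncertainty is. We then show that *widening* the intervals, down to zero or up to infinity, makes the problem polynomial. Only the intervals of providers within reach of the tract need to be widened, and no assumption on bases or distances is required. To our knowledge, these polynomial cases are new.

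Section 2 gives an example, and Section 3 defines the problem. Section 4 contains the hardness results. We establish two structural properties in Section 5 and turn them into algorithms in Section 6. Section 7 concludes.

## 2. One Customer Under Uncertain Supply: An Introductory Example

Consider the following data from [8].

| | destination 1 | destination 2 | destination 3 | supply |
|---|---|---|---|---|
| origin 1 | 40 | 21 | 23 | 70 |
| origin 2 | 24 | 43 | 19 | 75 |
| origin 3 | 31 | 35 | 21 | 81 |
| demand | 85 | 64 | 71 | |

Suppose each origin may lose any part of its supply. Which shipments can destination 1 receive in an optimal plan?

Keep all supplies at their maximum, and raise the demand of destination 1 as far as feasibility allows, from 85 to 91. In the unique optimal plan it receives $(0,75,16)$ from the three origins. By Theorem 3 below, its possible shipments are exactly the nonnegative vectors of total 85 lying below this one. They form the segment from $(0,75,10)$ to $(0,69,16)$. With unit emissions $(30,19,22)$, the CO$_2$ attributable to destination 1 therefore ranges over $[1645,1663]$.

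## 3. The Local Outcome Range Problem

Let $T$ be a set of tracts and $W$ a set of providers. Tract $t$ has demand $e_t>0$ and can use the providers in $N(t)\subseteq W$, at distances $d_{tj}$. A *plan* is a nonnegative matrix $x$, supported on these pairs, with $\sum_jx_{tj}=e_t$ for all $t$. The *load* of provider $j$ is $\ell_j(x)=\sum_tx_{tj}$.

We are given capacity bounds $0\le\underline c\le\overline c$, where $\overline c_j=\infty$ is allowed. Each finite vector $c$ between these bounds is a *scenario* and defines the program

$$[\mathrm{TP}(c)]\qquad \min\ d^Tx\quad\text{subject to}\quad x\text{ is a plan},\ \ \ell(x)\le c .$$

Let $\Omega$ be the union of the optimal sets over all scenarios. We assume that $\Omega\neq\emptyset$ and that all data are rational.

Fix a tract $i$, and write $N=N(i)$ and $\Omega_i=\{x_i:x\in\Omega\}$, where $x_i$ is row $i$ of $x$. Given $f(x)=\sum_{j\in N}r_jx_{ij}$, the *local outcome range problem* (LORP) is to compute

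$$\underline f=\min_{x\in\Omega}f(x),\qquad \overline f=\max_{x\in\Omega}f(x).$$

The *access measure* is the case $r_j=d_{ij}/e_i$. The intervals are *$(\lambda,\beta)$-proportional* if $[\underline c_j,\overline c_j]=[\lambda c^0_j,\beta c^0_j]$ for nominal capacities $c^0_j>0$. With these two choices we obtain the case study model of [8] with full coverage, no mobility restriction and no minimum caseloads.

We use the following standard description of $\Omega$ (see [2]).

**Lemma 1.** *A plan $x$ belongs to $\Omega$ if and only if $\ell(x)\le\overline c$ and there are prices $p\ge0$ such that*

- *(P1) if $x_{tj}>0$, then $j$ minimizes $d_{tk}+p_k$ over $k\in N(t)$;*
- *(P2) if $p_j>0$, then $\ell_j(x)\ge\underline c_j$.*

*Proof.* Necessity follows from complementary slackness. Conversely, (P1) and (P2) are the complementary slackness conditions for the scenario $c_j=\max\{\underline c_j,\ell_j(x)\}$. ∎

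## 4. Computational Complexity of LORP

### 4.1. One Tract in the Plane

**Theorem 1.** *Fix rationals $0<\lambda<\beta$. Consider instances with $(\lambda,\beta)$-proportional intervals in which tracts and providers are integer points of the plane, distances are Euclidean, and $N(t)$ consists of the providers within distance 5 of $t$. For the access measure, it is strongly NP-hard to distinguish $[\underline f,\overline f]=[3,5]$ from $[5,5]$, and also to distinguish $[3,5]$ from $[3,3]$.*

Thus both endpoints are hard to compute. Unless P = NP, the width of the range cannot be approximated within any factor in polynomial time.

*Proof.* We reduce from Clique [4]. Let the graph have vertices $1,\dots,n$ and edges numbered $g=1,\dots,m$. Let $K\ge2$ be the required clique size, put $R=\binom K2$, and assume $R\le m$. A parameter $\eta\in\{0,1\}$ selects which of the two claims is proved. We make the intervals proportional in the last step.

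*Step 1: construction.* Place the providers as follows:

- $a_{g,v}=(8v-4,\,10g)$ for $1\le g\le m$ and $0\le v\le n+1$;
- $b_{g,v}=(8v,\,10g)$ and $b_{0,v}=(8v,2)$ for $1\le g\le m$ and $1\le v\le n$;
- $b_{0,0}=(2,2)$, $b^*=(-4,2)$ and $h=(8n+4,2)$.

Write $a^*=a_{1,0}$. The table lists the tracts and all providers within distance 5 of each. Row tracts exist for $1\le g\le m$ and $0\le v\le n$, and column tracts for $1\le g\le m$ and $1\le v\le n$.

| tract | position | demand | providers (distance) |
|---|---|---|---|
| row, $v$ an endpoint of $g$ | $(8v,10g)$ | $1$ | $a_{g,v}\,(4)$, $a_{g,v+1}\,(4)$, $b_{g,v}\,(0)$ |
| row, other $v$ | $(8v,10g+3)$ | $1$ | $a_{g,v}\,(5)$, $a_{g,v+1}\,(5)$, and $b_{g,v}\,(3)$ if $v\ge1$ |
| row spine, $2\le g\le m$ | $(-4,10g-5)$ | $R$ | $a_{g-1,0}\,(5)$, $a_{g,0}\,(5)$ |
| column, $g\ge2$ | $(8v,10g-5)$ | $1$ | $b_{g-1,v}\,(5)$, $b_{g,v}\,(5)$ |
| column, $g=1$ | $(8v,6)$ | $1$ | $b_{0,v}\,(4)$, $b_{1,v}\,(4)$ |
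| column spine, $2\le v\le n$ | $(8v-4,2)$ | $K+1$ | $b_{0,v-1}\,(4)$, $b_{0,v}\,(4)$ |
| column spine | $(5,2)$ | $K+1$ | $b_{0,0}\,(3)$, $b_{0,1}\,(3)$ |
| column spine | $(2\eta-1,2)$ | $K+1$ | $b^*\,(3+2\eta)$, $b_{0,0}\,(3-2\eta)$ |
| $t_0$ | $(8n,2)$ | $K+2$ | $b_{0,n}\,(0)$, $h\,(4)$ |
| $i$ | $(-4,5+2\eta)$ | $1$ | $a^*\,(5-2\eta)$, $b^*\,(3+2\eta)$ |

Regard each tract other than $t_0$ and $i$ as an edge from its first listed provider (the *parent*) to its second (the *child*). This gives a *row tree* rooted at $a^*$ and a *column tree* rooted at $b^*$.

For a nonroot provider $w$ of either tree, let $e(w)$ be the demand of the tract joining $w$ to its parent. Put $e(a^*)=R$ and $e(b^*)=K+1$. The capacity intervals are:

- $[0,e(w)]$ in the column tree;
- $[e(w),\infty)$ in the row tree, except at its leaves $a_{g,n+1}$;
- $[0,\infty)$ at these leaves and at $h$.

On the column tree, put $\pi_{b^*}=p_{b^*}+4\eta$, and $\pi_w=p_w$ for $w\neq b^*$. Under (P1), each tract of this tree compares its two providers by $\pi$ alone. Tract $i$ compares $b^*$ with $a^*$ by comparing $\pi_{b^*}$ with $p_{a^*}+2$.

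*Step 2: tract $i$ can always be assigned entirely to $a^*$.* Send every tree tract to its child, $t_0$ to $h$, and $i$ to $a^*$. Take $p=0$ on the row tree and at $h$, and $\pi=4$ on the column tree. The conditions of Lemma 1 hold.

*Step 3: if there is a $K$-clique $C$, tract $i$ can be assigned entirely to $b^*$.* Modify the plan of Step 2 as follows.

- Send $i$ to $b^*$.
- In the $R$ rows of the edges of $C$, send every tract to its parent.
- In the $K$ columns of the vertices of $C$, send the first tract to its parent.
- Let each spine tract send its parent one unit for every selected row or column in the subtree of its child, and send the remainder to its child.

Every nonleaf provider $w$ of the row tree now has load $e(w)$. Every provider $w$ of the column tree has load at most $e(w)$.

Take $p=2$ on the row spine and the selected rows, and $p=0$ on the rest of the row tree and at $h$. Take $\pi=6$ at $b_{g,v}$ for $v\in C$ and $g\ge1$, and $\pi=4$ on the rest of the column tree. Condition (P2) holds. Condition (P1) is immediate except for the third provider of a row tract, where there are three cases.

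- A tract of the second table line pays at most $5+2$, while $b_{g,v}$ costs at least $3+4$.
- A tract of the first line in an unselected row pays $4$, while $b_{g,v}$ costs at least $4$.
- A tract of the first line in a selected row pays $6$, and $b_{g,v}$ costs $6$ because $v\in C$.

Hence the plan lies in $\Omega$.

*Step 4: if $x\in\Omega$ and $x_{ib^*}>0$, there is a $K$-clique.* Take prices from Lemma 1. Since $i$ uses $b^*$,

$$\pi_{b^*}\le p_{a^*}+2.\tag{1}$$

Let $Z$ consist of the column tree providers $w$ such that $\pi\le\pi_{b^*}$ along the whole path from $b^*$ to $w$. Call a tract *cut* if its parent is in $Z$ and its child is not. By (P1), a cut tract goes entirely to its parent. Summing the loads in $Z$ gives

$$x_{ib^*}+\sum_{w\in Z\setminus\{b^*\}}e(w)+(\text{total demand of the cut tracts})\le\sum_{w\in Z}e(w).$$

The cut tracts therefore have total demand less than $K+1$. So $Z$ contains the column spine, and at most $K$ columns contain a provider outside $Z$.

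The demand of $t_0$ exceeds the upper capacity of $b_{0,n}$. Hence $t_0$ uses $h$, which gives $\pi_{b_{0,n}}\ge4$. Since $b_{0,n}\in Z$, we get $\pi_{b^*}\ge4$, and (1) yields $p_{a^*}>0$.

For a nonroot provider $w$ of the row tree, let $\varphi(w)$ be the amount that the tract joining $w$ to its parent sends to that parent. Put $\varphi(a^*)=R-x_{ia^*}>R-1$. Let $H$ consist of the providers $w$ such that $\varphi>0$ along the whole path from $a^*$ to $w$.

By (P1), prices do not decrease along such a path, so $p_w\ge p_{a^*}>0$ on $H$. For a nonleaf $w\in H$, condition (P2) gives

$$e(w)\le\ell_w(x)\le e(w)-\varphi(w)+\sum_{w'\text{ child of }w}\varphi(w').$$

Thus $\varphi(w)$ is at most the sum of $\varphi$ over its children in $H$. It follows that $\varphi$ sums to more than $R-1$ over the leaves $a_{g,n+1}$ in $H$. Each contributes at most 1, so at least $R$ rows lie entirely in $H$.

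Let $g$ be such a row and $v$ an endpoint of edge $g$. The tract at $(8v,10g)$ uses $a_{g,v}$, so (P1) and (1) give

$$\pi_{b_{g,v}}\ge4+p_{a_{g,v}}\ge4+p_{a^*}>\pi_{b^*}.$$

Hence column $v$ contains a provider outside $Z$. We have found $\binom K2$ edges with at most $K$ endpoints in total, and these form a $K$-clique.

By Steps 2–4, the range is $[3,5]$ if a $K$-clique exists. Otherwise it is the single value $5-2\eta$.

*Step 5: proportional intervals.* Let $\rho=\beta/\lambda$ and let $E$ be the total demand. Replace every infinite upper bound by $\rho(E+1)$. This leaves $\Omega$ unchanged, and now $\overline c_w\ge\rho\,\underline c_w$ for every provider $w$. Put

$$D_w=\frac{\overline c_w-\rho\,\underline c_w}{\rho-1}\ge0 .$$

If $D_w>0$, add a tract of demand $D_w$. Place it four units below $w$ if $w$ has height 2, and four units above $w$ otherwise. Providers of equal height are at least 4 apart, so this tract can reach only $w$.

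Shift the interval of $w$ by $D_w$. The optimal assignments of the original tracts are unchanged. Since $\overline c_w+D_w=\rho(\underline c_w+D_w)$, the new intervals are $(\lambda,\beta)$-proportional. After multiplying demands and capacities by a constant depending on $\lambda$ and $\beta$, all data are polynomially bounded integers. ∎

**Remark 1.** If we drop the geometric requirement, the hardness persists when every scenario is feasible. In that case the range of the *total* distance requires only the two programs $\mathrm{TP}(\underline c)$ and $\mathrm{TP}(\overline c)$.

To see this, add before Step 5 a backup provider with interval $[E+1,\infty)$. Put it at distance 10 from the row tree tracts, and at distance 20 from the column tree tracts and $t_0$. Every scenario is now feasible, and the backup has price 0 by (P2). Steps 2 and 3 are unaffected. In Step 4, if $p_{a^*}>0$ then some row tree tract uses $a^*$, so $p_{a^*}\le10$ and $\pi_{b^*}\le12$. Hence a column tree tract or $t_0$ with a provider in $Z$ pays at most 17 and avoids the backup. The rest of the proof is unchanged.

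### 4.2. Two Tracts

We show in Section 6 that LORP is polynomial when $\underline c=0$. Here we show that this does not extend to two tracts. We need the counting network of [1, 12], whose short analysis we include.

**Lemma 2.** *Let $\gamma_0,\dots,\gamma_n\ge0$ satisfy $\gamma_s\ge\gamma_1+\dots+\gamma_{s-1}$ for $s\ge1$. There is a two-terminal network with $O(n)$ arcs whose minimum cost, as a function of the flow value, consists of $2^n$ linear pieces of unit length with slopes $\gamma_0+\sum_{s\in I}\gamma_s$, $I\subseteq\{1,\dots,n\}$. The arcs leaving its source have total capacity $2^n$.*

*Proof.* Start with one arc of capacity 1 and cost $\gamma_0$. At stage $s$, add a new source, a new sink and four arcs of capacity $M=2^{s-1}$. The arcs from the new source to the old source, and from the old sink to the new sink, cost 0. The arcs from the new source to the old sink, and from the old source to the new sink, cost $\omega=\gamma_0+\frac12(\gamma_1+\dots+\gamma_s)$.

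A flow of value $F$ sends some amount $G\le\min\{F,2M-F\}$ through the old network and pays $\omega(F-G)$ outside it. No old slope exceeds $\omega$, so the largest $G$ is optimal. The new slopes are therefore the old slopes $\gamma$ together with the numbers $2\omega-\gamma$, as required. ∎

**Theorem 2.** *Even if $\underline c=0$, it is NP-hard to compute the maximum over $\Omega$ of the total distance traveled from two given tracts.*

*Proof.* We reduce from Partition [4], with positive integers $w_1,\dots,w_n$ of sum $S$, perturbing the counting network as in [1]. Put $B=2S+1$. For $\kappa\in\{-1,0,1\}$, apply Lemma 2 with $\gamma_0=B-\kappa S$ and $\gamma_s=2^{s-1}B+2\kappa w_s$. The slopes are $\theta_I+\kappa\sigma_I$, where

$$\theta_I=B\Big(1+\sum_{s\in I}2^{s-1}\Big),\qquad\sigma_I=2\sum_{s\in I}w_s-S .$$

A partition exists if and only if some $\sigma_I$ vanishes.

Let $\mathcal K$ consist of the networks for $\kappa=\pm1$ in parallel, from a node $o$ to a node $k$. Let $\mathcal J$ consist of two copies of the network for $\kappa=0$ in parallel, from $o$ to a node $j$. With multiplicity, let $\mu(\theta)$ count the slopes of $\mathcal K$ that are at most $\theta$, and let $\nu(\theta)$ count the slopes of $\mathcal J$ that are less than $\theta$. Writing $[\cdot]$ for an indicator,

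$$\mu(\theta)-\nu(\theta)=\sum_I\big([\theta_I+\sigma_I\le\theta]+[\theta_I-\sigma_I\le\theta]-2[\theta_I<\theta]\big).$$

Term $I$ is positive only on $[\theta_I-S,\theta_I]$, and these intervals are disjoint. It equals 2 only if $\sigma_I=0$. Hence $\mu(\theta)-\nu(\theta)\ge2$ implies that a partition exists. Conversely, if $\sigma_I=0$, then $\mu(\theta_I)-\nu(\theta_I)=2$.

*Construction.* Put $Q=2^{n+2}$. Create a provider for each node, and one more provider $o'$. For each arc $(u,v)$, create a tract whose demand is the arc capacity. It reaches $u$ at distance 0 and $v$ at distance equal to the arc cost. Let $y_{uv}$ be the amount it sends to $v$.

Add tracts $i$ and $i'$ of demand $Q$, with $N(i)=\{j,k\}$ and $N(i')=\{o,o'\}$, all at distance 0. Set $\overline c_j=Q$ and $\overline c_k=\overline c_{o'}=2Q$. At every other node, let $\overline c$ be the total capacity of the outgoing arcs.

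The constraints $\ell(x)\le\overline c$ then say the following. At inner nodes, the inflow of $y$ is at most its outflow. The amount $x_{i'o}$ is at most the outflow of $o$. The amount $x_{ij}$ is at most $Q$ minus the inflow of $j$. We claim that $\psi(x)=x_{i'o}+2x_{ij}$ reaches $2Q+2$ on $\Omega$ if and only if a partition exists.

*Sufficiency.* Let $\sigma_I=0$ and $\theta=\theta_I$. Take minimum cost flows of values $\mu(\theta)$ in $\mathcal K$ and $\nu(\theta)$ in $\mathcal J$. Each maximizes $\theta\cdot\text{value}-\text{cost}$. Duality therefore gives prices satisfying (P1) for the arc tracts, with $p_o-p_j=p_o-p_k=\theta$. Set $p_{o'}=p_o$ and add a constant to make all prices nonnegative. Taking $x_{i'o}=\mu(\theta)+\nu(\theta)$ and $x_{ij}=Q-\nu(\theta)$ gives a plan in $\Omega$ with $\psi=2Q+2$.

*Necessity.* Let $x\in\Omega$ have prices $p$ and $\psi(x)\ge2Q+2$. Then $x_{ij}>0$, so $\theta:=p_o-p_j\ge p_o-p_k$. Let $F_{\mathcal K}$ be the flow leaving $o$ in $\mathcal K$, and $F_{\mathcal J}$ the flow entering $j$. At most $F_{\mathcal J}$ leaves $o$ in $\mathcal J$, so

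$$\psi(x)\le2Q+F_{\mathcal K}-F_{\mathcal J}.$$

It remains to prove $F_{\mathcal K}\le\mu(\theta)$ and $F_{\mathcal J}\ge\nu(\theta)$.

Suppose $F_{\mathcal K}>\mu(\theta)$, and let $y^*$ be a minimum cost flow of value $\mu(\theta)$ in $\mathcal K$. The net outflow of $y-y^*$ is positive at $o$ and nonnegative at inner nodes. So there is an $o$–$k$ path with $y>y^*$ on its forward arcs and $y<y^*$ on its backward arcs. By (P1), its signed cost is at most $p_o-p_k\le\theta$. Augmenting $y^*$ along it contradicts the definition of $\mu(\theta)$.

Suppose $F_{\mathcal J}<\nu(\theta)$, and let $y^*$ be a minimum cost flow of value $\nu(\theta)$ in $\mathcal J$. The net outflow of $y^*-y$ is negative at $j$ and nonpositive at inner nodes. So there is an $o$–$j$ path with $y<y^*$ on its forward arcs and $y>y^*$ on its backward arcs. By (P1), its signed cost is at least $\theta$. Reducing $y^*$ along it contradicts the definition of $\nu(\theta)$. This proves the claim.

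Finally, add 2 to every distance to $j$, and 1 to every distance to $o$. Since $\underline c=0$, the prices can absorb these changes, so $\Omega$ is unchanged. Now $\psi$ is the total distance traveled from $i$ and $i'$. ∎

## 5. Properties of LORP

In this section, the distances and the sets $N(t)$ are arbitrary.

For nonnegative matrices $x$ and $x'$, define a digraph $\Delta(x,x')$ on $T\cup W$. It has an arc $t\to j$ if $x'_{tj}>x_{tj}$ and an arc $j\to t$ if $x'_{tj}<x_{tj}$, with weight $|x'_{tj}-x_{tj}|$. The net outflow of provider $j$ is $\ell_j(x)-\ell_j(x')$. The net outflow of a tract is zero if its two row sums agree.

For a simple directed path or cycle, let $\chi$ have entry $+1$ on its arcs $t\to j$, entry $-1$ on its arcs $j\to t$, and 0 elsewhere. For small $\varepsilon>0$, both $x+\varepsilon\chi$ and $x'-\varepsilon\chi$ lie entrywise between $x$ and $x'$. A cycle preserves all row sums and loads. Consequently,

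$$x\in\Omega\quad\Longrightarrow\quad d^T\chi\ge0\ \text{ for every cycle of }\Delta(x,x').\tag{2}$$

### 5.1. Capacities That May Vanish

**Definition 1.** The *saturated problem* is $\mathrm{TP}(\overline c)$ with the demand of tract $i$ raised to the largest feasible value $\hat e$. Let $\mathcal S$ be its optimal set, and put

$$P_i=\Big\{z\ge0:\ \sum_{j\in N}z_j=e_i,\ \ z\le x^*_i\text{ for some }x^*\in\mathcal S\Big\}.$$

Here we first replace any infinite $\overline c_j$ by $\max\{\underline c_j,\sum_te_t\}$, which does not change $\Omega$. The set $P_i$ is a projection of a polytope, so it is a convex polytope.

**Theorem 3.** *We always have $\Omega_i\subseteq P_i$. If $\underline c_j=0$ for all $j\in N$, then $\Omega_i=P_i$.*

*Proof.* Let $x\in\Omega$. Choose $x^*\in\mathcal S$ minimizing $\sum_j(x_{ij}-x^*_{ij})^+$, and suppose that $x^*_{ij}<x_{ij}$ for some $j$. Then $j\to i$ is an arc of $\Delta(x,x^*)$. Let $X$ be the set of nodes from which $j$ is reachable.

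If $i\in X$, the arc $j\to i$ lies on a cycle $\chi$. By (2), $x^*-\varepsilon\chi\in\mathcal S$. In row $i$, this change raises entry $j$ and lowers one entry that remains at least the corresponding entry of $x$. This contradicts the choice of $x^*$.

If $i\notin X$, an arc leaves $X$ and none enters it. All tracts in $X$ have net outflow zero, so some provider $b\in X$ satisfies $\ell_b(x^*)<\ell_b(x)\le\overline c_b$. Let $\chi$ be a path from $b$ through $j$ to $i$. Passing to $x^*-\varepsilon\chi$ raises the load of $b$ and the sum of row $i$ by $\varepsilon$, and changes no other load or row sum. This contradicts the maximality of $\hat e$. Hence $x_i\le x^*_i$, which proves the inclusion.

Conversely, let $z\in P_i$ with $z\le x^*_i$ and $x^*\in\mathcal S$. Obtain $x$ from $x^*$ by replacing row $i$ with $z$, and set

$$c_j=\overline c_j-(x^*_{ij}-z_j)\quad(j\in N),\qquad c_j=\overline c_j\quad(j\notin N).\tag{3}$$

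Then $c\ge\ell(x)\ge0$, so $c$ is a scenario when $\underline c$ vanishes on $N$. If $\mathrm{TP}(c)$ had a plan cheaper than $x$, adding $x^*_i-z$ to its row $i$ would improve on $x^*$. Therefore $x\in\Omega$. ∎

### 5.2. Capacities That May Grow Without Bound

**Definition 2.** Let $j\in N$. Among the plans with $\ell(x)\le\overline c$, first minimize the *excess* $\sum_{k\ne j}(\ell_k(x)-\underline c_k)^+$, and then minimize $d^Tx$. Let $\mathcal F_j$ be the resulting set of plans.

For example, suppose that $\overline c_j=\infty$ and $\mathrm{TP}(\underline c)$ is feasible. Then $\mathcal F_j$ is the optimal set when $j$ is uncapacitated and every other provider is at its lower bound.

**Theorem 4.** *Suppose that $\overline c_j=\infty$ for all $j\in N$. Then $\mathcal F_j\subseteq\Omega$ for all $j\in N$, and*

$$\underline f=\min_{j\in N}\ \min_{x\in\mathcal F_j}f(x),\qquad\overline f=\max_{j\in N}\ \max_{x\in\mathcal F_j}f(x).$$

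*Proof.* Let $x'\in\mathcal F_j$ and $c'=\max\{\underline c,\ell(x')\}$. Any plan feasible for $\mathrm{TP}(c')$ has excess at most that of $x'$, and hence cost at least that of $x'$. So $x'\in\Omega$.

Now let $x$ be optimal for a scenario $c$, and let $x_{ij}>0$. We claim that some $x'\in\mathcal F_j$ satisfies

$$x'_{ik}\le x_{ik}\quad\text{for all }k\ne j.\tag{4}$$

Choose $x'\in\mathcal F_j$ minimizing $\Phi=\sum_{k\neq j}(x'_{ik}-x_{ik})^+$, and suppose that $x'_{ik}>x_{ik}$ for some $k\ne j$. Let $X$ be the set of nodes reachable from $k$ in $\Delta(x,x')$.

If $i\in X$, the arc $i\to k$ lies on a cycle $\chi$. By (2), $x'-\varepsilon\chi$ belongs to $\mathcal F_j$. It has smaller $\Phi$, a contradiction.

If $i\notin X$, an arc enters $X$ and none leaves it. So some provider $a\in X$ has $\ell_a(x')>\ell_a(x)$. Take the vector of a path $i\to k\to\dots\to a$, subtract 1 from its entry $(i,j)$, and call the result $\xi$. Adding $\xi$ preserves all row sums and moves load from $j$ to $a$. If $a=j$, it changes no load.

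Since $\overline c_j=\infty$, the plan $x'-\varepsilon\xi$ respects the upper bounds, and its excess is at most that of $x'$. The excess would be strictly smaller if $a\ne j$ and $\ell_a(x')>\underline c_a$. Hence either $a=j$ or

$$\ell_a(x)<\ell_a(x')\le\underline c_a\le c_a .$$

In both cases $x+\varepsilon\xi$ is feasible for $\mathrm{TP}(c)$, because $x_{ij}>0$. Thus $d^T\xi\ge0$. So $x'-\varepsilon\xi$ belongs to $\mathcal F_j$ and has smaller $\Phi$. This contradiction proves (4).

Finally, choose $j$ with the largest $r_j$ among the providers with $x_{ij}>0$. By (4),

$$f(x')-f(x)=\sum_{k\ne j}(r_j-r_k)(x_{ik}-x'_{ik})\ge0,$$

since the terms with $x_{ik}=0$ vanish. This proves the formula for $\overline f$. Replacing $r$ by $-r$ proves the other. ∎

## 6. Solution Methods

### 6.1. Exact Algorithms

**Theorem 5.** *LORP is solvable in strongly polynomial time in each of the following cases, whatever the intervals outside $N$:*

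1. *$\underline c_j=0$ for all $j\in N$, using four minimum cost flow computations;*
2. *$\overline c_j=\infty$ for all $j\in N$, using $4|N|$ such computations.*

*Proof.* Minimum cost flows can be computed in strongly polynomial time [11]. Optimizing a second linear function over the optimal flows is again such a problem: fix every arc of nonzero reduced cost at the appropriate bound.

In case 1, one computation gives $\hat e$. Add a twin of tract $i$, with the same distances and demand $\hat e-e_i$, and solve the transportation problem with capacities $\overline c$. The rows of tract $i$ in its optimal plans form exactly $P_i$. Two more computations minimize and maximize $f$ over these plans, and Theorem 3 applies. Formula (3) gives scenarios attaining the endpoints.

In case 2, fix $j\in N$. Join each provider $k\ne j$ to the sink by two arcs, of capacities $\underline c_k$ and $\overline c_k-\underline c_k$, and join $j$ to the sink by an uncapacitated arc. Minimize the total flow on the second arcs, and then the distance. This describes $\mathcal F_j$. Minimize and maximize $f$ over it, and apply Theorem 4. ∎

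When $\lambda=\beta$ there is only one scenario. Together with Theorem 1, we obtain a complete classification.

**Corollary 1.** *For fixed $\lambda$ and $\beta$, LORP with $(\lambda,\beta)$-proportional intervals is solvable in strongly polynomial time if $\lambda=0$, $\lambda=\beta$ or $\beta=\infty$. It is strongly NP-hard in every other case.*

### 6.2. Guaranteed Bounds for Arbitrary Intervals

Widening intervals can only enlarge $\Omega$. For any instance, we may therefore lower $\underline c$ to zero on $N$, or raise $\overline c$ to infinity on $N$, and apply Theorem 5. The intersection of the two resulting ranges contains $[\underline f,\overline f]$. A bound is exact whenever the scenario attaining it lies in the original intervals.

These bounds complement local search, which gives an inner estimate. Concluding that a tract has poor access in *every* scenario requires an outer bound. By Theorem 1, no polynomial method gives tight bounds on all instances unless P = NP.

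## 7. Conclusions

We determined when the outcome range of one community in a transportation problem can be computed efficiently. Any fixed percentage of uncertainty around positive capacities, including the $\pm20\%$ used in [8], makes the problem strongly NP-hard in the plane. It becomes strongly polynomial if all providers within reach of the community may close, or if all of them may expand without limit. In the first case, tractability ends at two communities.

The hardness results carry over to the full healthcare model of [8], which contains ours as a special case. The algorithms do not cover its partial coverage, mobility and minimum caseload constraints. It remains to determine which of these constraints preserve tractability, and how tight the bounds of Section 6.2 are on real data.
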